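# Learning Graph Neural Networks without the Graph: Optimal Rates in the One-hidden-layer Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for recovering the weights of a graph neural network (GNN) take the adjacency matrix as an input. We ask what is lost when the learner sees node features and labels but no edges. We study the one-hidden-layer model of Zhang et al. (2020), with a fixed number $K$ of non-degenerate filters, $d$-dimensional Gaussian features, $n$ labels and a hidden $\delta$-regular graph. A polynomial-time algorithm estimates the weights on every such graph. For ReLU regression, its squared error has order $\delta d/n$ for one filter, $\delta^2d/n$ for two, and $(\delta^2d+\delta^3)/n$ for three or more. For binary classification, the order is $\delta^2d/n$ for one filter and $\delta^6d/n$ for two or more. All five rates are minimax optimal on sparsely labeled graphs, even if the graph is known up to isomorphism. On $N$ nodes, the regression lower bounds hold down to a noise level of order $n\log n/\binom N\delta$. Below order $\delta^{-3/2}/\binom N\delta$, exhaustive search recovers the weights up to the noise level, and exactly when there is no noise.

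## 1. Introduction

Graph neural networks (GNNs) predict the label of a node from an average of the features in its neighborhood (Kipf & Welling, 2017). The edges are often the most sensitive part of the data and the most expensive part to process. Experiments suggest that they may be unnecessary during training: weights fitted to isolated feature–label pairs can perform well once they are placed in a GNN (Han et al., 2023; Yang et al., 2023).

One line of theory treats learning as the estimation of a ground-truth model. For one-hidden-layer networks with Gaussian inputs, tensor methods and local descent recover the weights (Janzamin et al., 2015; Zhong et al., 2017; Fu et al., 2020). Zhang et al. (2020) brought this approach to GNNs. Their sample bound is proportional to $(1+\delta^2)d$ up to logarithms, and both stages of their algorithm use the graph. We know of no result that says whether these weights can be estimated without the graph, or at what cost.

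**Contributions.** This paper determines that cost for regression and binary classification. We design an algorithm that reads only the degree and each labeled node's own feature and label. Its guarantee holds however much the neighborhoods overlap. We prove matching lower bounds for all estimators, including those that read every unlabeled feature and search over all graphs. The exponent of the degree changes with the number of filters, and we trace this change to their permutation symmetry. We also locate the noise level at which searching over graphs starts to help.

Section 2 states the problem, Section 3 gives the algorithm, Section 4 presents the results, and Section 5 concludes. The appendices contain all proofs.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\mathbf 1$ is the all-ones vector. $Z$ is a standard normal scalar. $H_k=(-1)^k\nabla^k\varphi/\varphi$ is the $k$-th Hermite tensor, where $\varphi$ is the standard Gaussian density. $T(V_1,\dots,V_k)$ contracts the $i$-th mode of $T$ with $V_i$, and $\mathrm{Sym}$ averages over permutations of the modes. Positive constants $c,C$ may change between lines and depend only on the parameters $K,\kappa,\mu$ defined below.

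## 2. Problem Formulation

Let $\mathcal G$ be a $\delta$-regular graph on $[N]$ with $\delta\ge1$, and let $J_u$ be the set of neighbors of $u$. Put
$$q=\delta+1,\qquad \rho=q^{-1/2}.$$
The normalized adjacency matrix $A$ has $A_{uv}=1/q$ for $v\in J_u\cup\{u\}$, and $a_u^T$ denotes its $u$-th row. The rows $x_v^T$ of the feature matrix $X$ are i.i.d. $\mathcal N(0,I_d)$. The aggregated feature of $u$ is $X^Ta_u=\rho z_u$, where
$$z_u=\rho\Big(x_u+\sum_{v\in J_u}x_v\Big)\sim\mathcal N(0,I_d).$$
A GNN with filters $W^*=[w_1^*,\dots,w_K^*]$ outputs $g_u=\frac1K\sum_j\phi(\rho\, z_u^Tw_j^*)$. Labels are observed on a fixed set $\Omega$ of $n$ nodes.

For regression, $\phi$ is the ReLU. We rescale the output by $K/\rho$ and write
$$y_u=G_{W^*}(z_u)+\sigma e_u,\qquad G_W(z)=\sum_{j=1}^K\max(w_j^Tz,0). \tag{1}$$
Here the $e_u$ are independent standard normals and $0\le\sigma\le1$. For classification, $\phi(t)=1/(1+e^{-t})$, and given $X$ the labels are independent Bernoulli variables with means $g_u$.

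An estimator is **graph-blind** if it uses $X$, $(y_u)_{u\in\Omega}$ and the scalar parameters of the model, but not $\mathcal G$. Its error is
$$\operatorname{dist}(W,W^*)=\min_P\|WP-W^*\|_F,$$
where $P$ ranges over permutation matrices. Since $\phi$ is Lipschitz, this also bounds the root-mean-square difference between the two GNNs on fresh features.

Fix $\kappa\ge1$, and let $\mathcal W$ contain the $d\times K$ matrices with singular values in $[1/\kappa,1]$. Define
$$r_j=\|w_j^*\|,\qquad \alpha(r)=\mathbb E\,\phi'(\rho rZ),\qquad m=\sum_j\alpha(r_j)w_j^*.$$
For the ReLU, $\alpha\equiv1/2$. For the sigmoid, $\alpha\ge1/5$ on $[0,1]$, because $\phi'(t)\ge1/4-t^2/16$.

For fixed $\mu\in(0,1/5]$, let $\mathcal W_\mu$ contain the $W^*\in\mathcal W$ with $|m^Tw_j^*|\ge\mu$ for all $j$. This class contains every matrix with orthonormal columns. If $\mu\le1/(5\kappa^2)$, it also contains every member of $\mathcal W$ whose filters have nonnegative inner products. Throughout, $d\ge2K$ and $n\ge3d\log d$.

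## 3. Proposed Learning Algorithm

The algorithm has two components: moment estimation and filter separation.

**Moment estimation.** Because of the self-loop, $x_u$ has correlation $\rho$ with $z_u$. Replacing $z_u$ by $x_u$ in a Hermite moment of order $k$ therefore multiplies the moment by the known factor $\rho^k$. Each additional order costs a factor $q$ in samples, so the order must be kept as low as possible. The third moment of a ReLU network vanishes, and the usual remedy is the fourth. We use the third moment of the *squared* label instead.

> **Algorithm 1: Graph-blind learning**
>
> 1. Split $\Omega$ into $\Omega_1,\Omega_2,\Omega_3$ of nearly equal size. Write $M_k^{(i)}[t]=|\Omega_i|^{-1}\sum_{u\in\Omega_i}t_uH_k(x_u)$.
> 2. For regression, set
> $$\hat m=q^{1/2}M_1^{(1)}[y],\qquad \hat S=\sqrt{2\pi}\,q\,M_2^{(2)}[y],$$
> $$\hat T=3\,\mathrm{Sym}(\hat m\otimes\hat S)-\sqrt{\pi/2}\,q^{3/2}M_3^{(3)}[y^2].$$
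> For classification, set
> $$\hat m=KqM_1^{(1)}[y],\qquad \hat S=Kq^3M_3^{(2)}[y](\hat m,\cdot,\cdot),\qquad \hat T=Kq^3M_3^{(3)}[y].$$
> 3. Obtain $\hat v_1,\dots,\hat v_K$ from Subroutine 1, and project each onto the ball of radius $\alpha(1)$.
> 4. Return the vectors $\hat w_j$ in the unit ball that solve $\alpha(\|\hat w_j\|)\hat w_j=\hat v_j$.

**Filter separation.** We project onto an estimate of the span of the filters, as in Zhong et al. (2017), and apply Jennrich's diagonalization (Leurgans et al., 1993). The resulting projectors split $\hat m$ into its $K$ summands. Two ReLU filters can be separated without the tensor.

> **Subroutine 1: Filter separation**
>
> 1. If $K=1$, return $\hat v_1=\hat m$.
> 2. Let $\hat V$ hold orthonormal eigenvectors of $\hat S$ for its $K$ eigenvalues of largest magnitude. Set $\tilde m=\hat V^T\hat m$ and $\tilde S=\hat V^T\hat S\hat V$.
> 3. For regression with $K=2$, take unit eigenvectors $f_\pm$ of $\tilde S-4\tilde S^{-1/2}\tilde m\tilde m^T\tilde S^{-1/2}$. Set $o_{1,2}=(f_+\pm f_-)/\sqrt2$ and $\Pi_j=\tilde S^{1/2}o_jo_j^T\tilde S^{-1/2}$.
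> 4. Otherwise, draw $\theta\sim\mathcal N(0,I_K)$. Let $\Pi_1,\dots,\Pi_K$ be the spectral projectors of $\hat T(\hat V\theta,\hat V,\hat V)\,\tilde S^{-1}$.
> 5. Return $\hat v_j=\hat V\Pi_j\tilde m$.

If a step is undefined over the reals, the algorithm returns zero. No full tensor needs to be formed. The cost is $O(nd^2)$ arithmetic operations, one $d\times d$ eigendecomposition, and operations in dimension $K$.

## 4. Main Theoretical Results

Define the rate $\Psi$ by the following table.

| | $K=1$ | $K=2$ | $K\ge3$ |
|---|---|---|---|
| Regression | $qd/n$ | $q^2d/n$ | $(q^2d+q^3)/n$ |
| Classification | $q^2d/n$ | $q^6d/n$ | $q^6d/n$ |

We describe three findings and then state them formally.

**1. The weights can be learned without the edges.** Algorithm 1 has squared error $O(\Psi)$ for every regular graph and every labeled set. Overlapping neighborhoods cost no extra factor, even when the graph is a union of fully labeled cliques.

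**2. Symmetry determines the cost.** With orthonormal filters, the label is a symmetric function of the $K$ responses. Whatever transformation is applied to the label, first moments reveal only $W^*\mathbf 1$, and second moments add only the span of the filters. For $K\ge2$, changing the span while fixing $W^*\mathbf 1$ is invisible at first order, which gives $q^2d$. For $K\ge3$, rotating the filters within their span around $W^*\mathbf 1$ is also invisible at second order, which gives $q^3$. In classification, even orders vanish and aggregation shrinks the input of the sigmoid, which gives $q^6d$.

**3. Searching for the graph helps only at very small noise.** Roughly $\sigma\binom N\delta$ candidate neighborhoods reproduce a given label within the noise. When this number exceeds $Cn\log n$, the rate $\Psi$ cannot be improved. When it is below $cq^{-3/2}$, the squared error drops to $O(\sigma^2)$.

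### 4.1. Formal theoretical guarantees

**Theorem 1 (Upper bound).** *For every $\delta$-regular graph, every $\Omega$ and every $W^*\in\mathcal W_\mu$, the output of Algorithm 1 satisfies*
$$\operatorname{dist}^2(\hat W,W^*)\le C\min(1,\Psi)$$
*with probability at least $0.9$. For regression with $K\le2$, this holds on all of $\mathcal W$. For regression with $K\ge3$, a variant achieves $C(q^2d+q^4)/n$ on all of $\mathcal W$.*

**Theorem 2 (Lower bound).** *Suppose that $N\ge Cq^2n$ and, for regression, that $\sigma\binom N\delta\ge Cn\log n$. Fix $\Omega$ and any $\delta$-regular graph $\mathcal G_0$ on $N$ nodes. For every graph-blind estimator, there are a graph isomorphic to $\mathcal G_0$ and a matrix $W^*$ with orthonormal columns such that*
$$\operatorname{dist}^2(\hat W,W^*)\ge c\min(1,\Psi)$$
*with probability at least $0.2$.*

**Theorem 3 (Small noise).** *For regression, suppose that $\sigma\binom N\delta\le cq^{-3/2}$ and $n\ge Cq^4d\log N$. There is a graph-blind estimator such that, for every $\delta$-regular graph, every $\Omega$ and every $W^*\in\mathcal W$,*
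$$\operatorname{dist}(\hat W,W^*)\le C\sigma$$
*with probability at least $0.9$. In particular, recovery is exact when $\sigma=0$.*

For example, fix $d$ and $\delta$, and let $\sigma=N^{-a}$ and $\log N\ll n=N^{o(1)}$. The optimal squared error has order $1/n$ for $a<\delta$, and it is $O(N^{-2a})$ for $a>\delta$.

The regression upper bound extends to irregular graphs if two scalars are supplied for each labeled node.

**Corollary 1.** *Let $\mathcal G$ be any graph of maximum degree $\delta$. Let $A=D^{-1/2}\tilde AD^{-1/2}$, where $\tilde A$ is the adjacency matrix with self-loops and $D$ is its degree matrix. Use $z_u=X^Ta_u/\|a_u\|$ in (1). If the learner knows $A_{uu}$ and $\|a_u\|$ for $u\in\Omega$, then the regression bounds of Theorem 1 are attained with $q$ replaced by*
$$\lambda=\max\Big\{q,\ \max_{u\in\Omega}\|a_u\|^2/A_{uu}^2\Big\}\le q^2.$$

### 4.2. Comparison with existing works

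Zhang et al. (2020) use the graph and state a sample bound of order $(1+\delta^2)d\log N\log(1/\varepsilon)$ for accuracy $\varepsilon$. For regression at constant accuracy with $\delta\le d$, Theorem 1 matches this bound without using any edge. Their logarithmic dependence on $1/\varepsilon$ concerns noiseless labels. Theorem 2 shows that a graph-blind learner needs order $\varepsilon^{-2}$ samples once very slight noise is present. Chen et al. (2026) prove nonparametric risk bounds for semi-supervised GNNs, again with a given propagation matrix.

In the instances of Theorem 2, the pairs $(z_u,y_u)$ are independent. A learner who knows the graph can apply our moment estimates to these pairs and obtain squared error $O(d/n)$ for regression. The powers of $q$ in the first row of the table are therefore entirely due to the missing edges.

Han et al. (2023) and Yang et al. (2023) propose training without message passing. The latter analyze extrapolation in the neural tangent kernel regime. Neither work gives rates for recovering ground-truth weights. Shuffled linear regression (Hsu et al., 2017; Pananjady et al., 2018) also hides which inputs produced a label, and recovering the correspondence there requires polynomially small noise. In our problem a label is a nonlinear function of a sum, and one summand is known.

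Several tools come from earlier work. Transforming labels to lower the moment order is central to the generative exponent of Damian et al. (2024, 2025). Lemma 2 uses the variance-drop argument of Madiman & Barron (2007). Lemma 4 is a soft-covering argument in the sense of Wyner (1975), with a dependent codebook of subset sums. Lemma 5 bounds divergence by the first unmatched moment, as Bandeira et al. (2020) do for multi-reference alignment.

## 5. Conclusion

A one-hidden-layer GNN can be learned without its graph, and on sparsely labeled regular graphs we determined the optimal dependence on the degree, the dimension and the number of labels. Several questions remain. Our constants are not optimized in $K$, and the lower bound does not cover fully labeled graphs. The noise conditions of Theorems 2 and 3 differ by a factor of order $q^{3/2}n\log n$. Finally, the estimator of Theorem 3 uses exhaustive search, and we do not know whether exact graph-blind recovery is possible in polynomial time.

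## A. Proof of Theorem 1

The proof has three steps. We compute the population moments, bound their sampling errors uniformly over graphs, and show that Subroutine 1 is stable. In this appendix we write $w_j$ for $w_j^*$. Let $U$ be an orthonormal basis of the span of the filters, and put $\xi_v=U^Tx_v$. The labels depend on $X$ only through the $\xi_v$.

**Lemma 1.** *If the empirical moments in Algorithm 1 are replaced by their means, then $\hat m,\hat S,\hat T$ become*
$$m,\qquad S=\sum_js_jw_jw_j^T,\qquad T=\sum_j\beta_jw_j^{\otimes3}.$$
*For regression, $s_j=1/r_j$ and $\beta_j=m^Tw_j/r_j^3$. For classification, $\beta_j=\mathbb E\phi'''(\rho r_jZ)$ and $s_j=\beta_jm^Tw_j$. On $\mathcal W_\mu$, all $|s_j|$ and $|\beta_j|$ lie in $[c,C]$.*

To cover Corollary 1 as well, write $z_u=\sum_vc_{uv}x_v$, where $\sum_vc_{uv}^2=1$. On a regular graph, $qc_{uu}^2=1$.

**Lemma 2.** *Let $t_u=y_u$ for all $u$, or $t_u=y_u^2$ for all $u$. Let $h$ be an entry of $H_k$ on $\mathbb R^K$, with $1\le k\le4$. For deterministic weights $b_u$,*
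$$\operatorname{Var}\sum_{u\in\Omega}b_ut_uh(\xi_u)\le C\sum_{u\in\Omega}b_u^2(1+qc_{uu}^2).$$

**Lemma 3.** *Let $\mathcal F_i$ be generated by all labels, all $\xi_v$, and the $x_v$ with $v\notin\Omega_i$. Let a matrix $V$ with $K$ orthonormal columns and a unit vector $\omega$ be $\mathcal F_i$-measurable. Put $D_k=M_k^{(i)}[t]-\mathbb EM_k^{(i)}[t]$.*

*(a) For $t\in\{y,y^2\}$ and $1\le k\le4$, we have $\mathbb E\|D_k(V,\dots,V)\|_F^2\le C/n$.*

*(b) For $t=y$, we have $\mathbb E\|D_1\|^2+\mathbb E\|D_2\|^2\le Cd/n$. For classification, also $\mathbb E\|D_3(\omega,\cdot,\cdot)\|^2\le Cd/n$.*

*Proof of Theorem 1.* Put $\varepsilon=\sqrt\Psi$. The returned columns lie in the unit ball, so we may assume that $\varepsilon$ is below a small constant.

The vector $\hat m$ is $\mathcal F_2$-measurable, and $\hat V$ is $\mathcal F_3$-measurable. By Lemmas 1 and 3 and Markov's inequality, with probability at least $0.95$ the errors
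$$\|\hat m-m\|,\qquad \|\hat S-S\|,\qquad \|(\hat T-T)(\hat V,\hat V,\hat V)\|_F$$
are at most $C$ times
$$\sqrt{qd/n},\quad \sqrt{q^2d/n},\quad \sqrt{(q^2d+q^3)/n}\qquad\text{for regression,}$$
$$\sqrt{q^2d/n},\quad \sqrt{q^6d/n},\quad \sqrt{q^6/n}\qquad\text{for classification.}$$
Thus every quantity that Subroutine 1 actually uses has error at most $C\varepsilon$. We claim that, after reordering,
$$\|\hat v_j-\alpha(r_j)w_j\|\le C\varepsilon. \tag{2}$$

For $K=1$ this is immediate. For $K\ge2$, the nonzero eigenvalues of $S$ have magnitude at least $c$. The Davis–Kahan theorem gives an orthonormal basis $V$ of the filter span with $\|\hat V-V\|\le C\varepsilon$. Put $W'=V^TW^*$, $m'=V^Tm$ and $S'=V^TSV$. The projected inputs of the subroutine are within $C\varepsilon$ of $m'$, $S'$ and, when it is used, $T(V,V,V)$.

The population matrix in step 4 is
$$T(V\theta,V,V)S'^{-1}=W'\operatorname{diag}(\beta_j\theta^Tw_j'/s_j)\,W'^{-1}.$$
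The difference of any two eigenvalues is Gaussian in $\theta$ with variance at least $c$. With probability at least $0.99$, all gaps exceed a positive constant and $\|\theta\|\le C$. The matrix $W'$ has condition number at most $\kappa$, so the resolvent is bounded by $C$ on circles of a small constant radius around the eigenvalues. A real perturbation of size $C\varepsilon$ leaves one real eigenvalue in each circle. By the contour formula, it moves each projector by at most $C\varepsilon$. The $j$-th population projector maps $m'$ to $\alpha(r_j)w_j'$, which proves (2).

For step 3, the vectors $o_j=S'^{-1/2}w_j'/\sqrt{r_j}$ satisfy $\sum_jo_jo_j^T=I_2$, so they are orthonormal. Also $2S'^{-1/2}m'=\sum_j\sqrt{r_j}\,o_j$. In this basis the population matrix has entries
$$(w_i^Tw_j-r_ir_j)/\sqrt{r_ir_j}.$$
Its diagonal vanishes. Its off-diagonal entry is bounded away from zero, because
$$r_1r_2-w_1^Tw_2=\frac{\det(W^{*T}W^*)}{r_1r_2+w_1^Tw_2}\ge\frac1{2\kappa^4}.$$
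Hence its eigenvectors are $(o_1\pm o_2)/\sqrt2$, with an eigenvalue gap of at least $c$. The matrix $S'^{1/2}o_jo_j^TS'^{-1/2}$ maps $m'$ to $w_j'/2$, and (2) follows again.

Finally, the map $w\mapsto\alpha(\|w\|)w$ has a $C$-Lipschitz inverse on the image of the unit ball. For the ReLU the map is $w/2$. For the sigmoid, its Jacobian at radius $r$ is symmetric, with eigenvalues $\alpha(r)\ge1/5$ and $(r\alpha(r))'=\mathbb E[Z^2\phi'(\rho rZ)]\ge c$. The projection in Algorithm 1 does not increase the error in (2), so $\operatorname{dist}(\hat W,W^*)\le C\varepsilon$.

In regression, $\mu$ was used only to bound $|\beta_j|$ in step 4. To avoid it, replace $\hat T(\hat V\theta,\hat V,\hat V)$ by $q^2M_4^{(3)}[y](\hat V\theta,\hat V\theta,\hat V,\hat V)$. The sampling error is then $C\sqrt{q^4/n}$. By (3) and (4) below, the population eigenvalues become $-(\theta^Tw_j'/r_j)^2/\sqrt{2\pi}$. Each difference is a product of two Gaussians of variance at least $c$, and the same argument applies. ∎

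*Proof of Corollary 1.* Replace the factor $q^{k/2}$ in each moment by the weight $b_u=c_{uu}^{-k}$ inside its sum, where $c_{uu}=A_{uu}/\|a_u\|$. By (3) below, the means are unchanged. Since $b_u^2(1+qc_{uu}^2)\le2\lambda^k$, the proof of Lemma 3 gives its bounds multiplied by $C\lambda^k$. The rest of the argument is identical. Also $\|a_u\|^2/A_{uu}^2=\sum_{v\in J_u\cup\{u\}}D_{uu}/D_{vv}\le q^2$. ∎

### A.1. Proof of Lemma 1

Since $\mathbb E[H_k(x_u)\mid z_u]=c_{uu}^kH_k(z_u)$, we have
$$\mathbb E[t_uH_k(x_u)]=c_{uu}^k\,\mathbb E[t_uH_k(z_u)]. \tag{3}$$
For $G=G_{W^*}$, Gaussian integration by parts gives
$$\mathbb E[GH_1]=m,\qquad \mathbb E[GH_2]=\frac{S}{\sqrt{2\pi}},\qquad \mathbb E[GH_4]=-\frac1{\sqrt{2\pi}}\sum_j\frac{w_j^{\otimes4}}{r_j^3}. \tag{4}$$
Write $G(z)=m^Tz+G_0(z)$, where $G_0(z)=\frac12\sum_j|w_j^Tz|$ is even. The odd part of $G^2+\sigma^2$ is $2(m^Tz)G_0$. The recurrence
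$$(m^Tz)H_3=H_4(m,\cdot,\cdot,\cdot)+3\,\mathrm{Sym}(m\otimes H_2)$$
then yields
$$\mathbb E[y_u^2H_3(z_u)]=\sqrt{2/\pi}\,\big(3\,\mathrm{Sym}(m\otimes S)-T\big).$$

For classification, (3) and integration by parts give
$$Kq^k\,\mathbb E[y_uH_k(x_u)]=\sum_j\mathbb E\phi^{(k)}(\rho r_jZ)\,w_j^{\otimes k}.$$
For $s>0$ we have $\mathbb E\phi'''(sZ)=\mathbb E[Z\phi''(sZ)]/s<0$, and $\phi'''(0)=-1/8$. Compactness of $[0,1]$ gives $c\le|\beta_j|\le C$. The remaining bounds follow from the definition of $\mathcal W_\mu$. ∎

### A.2. Proof of Lemma 2

For classification, the variables $y_u-g_u$ are independent and centered given $X$, so they contribute at most $C\sum_ub_u^2$. In that case we may replace $t_u$ by $g_u$.

Let a superscript list the nodes whose features are set to zero. Since $G$ and $\phi$ are Lipschitz,
$$\|t_u^{(u)}\|_{L^4}\le C,\qquad \|t_u-t_u^{(u)}\|_{L^4}\le Cc_{uu},\qquad \|t_u^{(u)}-t_u^{(u,v)}\|_{L^4}\le Cc_{uv}.$$
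With $h_u=h(\xi_u)$, write $t_uh_u=t_u^{(u)}h_u+R_u$.

The first terms are centered. For $u\ne v$,
$$\mathbb E\big[t_u^{(u)}t_v^{(v)}h_uh_v\big]=\mathbb E\big[(t_u^{(u)}-t_u^{(u,v)})(t_v^{(v)}-t_v^{(u,v)})h_uh_v\big],$$
because in each added product either $h_u$ or $h_v$ is independent of all other factors. By Hölder's inequality, the right side has magnitude at most $Cc_{uv}c_{vu}$. Now use $2|b_ub_v|c_{uv}c_{vu}\le b_u^2c_{uv}^2+b_v^2c_{vu}^2$ and $\sum_vc_{uv}^2=1$. This gives
$$\operatorname{Var}\sum_ub_ut_u^{(u)}h_u\le C\sum_ub_u^2.$$

The remainder satisfies $\mathbb ER_u^2\le Cc_{uu}^2$ and depends only on $(\xi_v,e_v)$ for $v\in J_u\cup\{u\}$. Let $R_{u,I}$, for $I\subseteq[N]$, be the components of its orthogonal Hoeffding decomposition. A nonempty set $I$ lies in at most $q$ closed neighborhoods. Therefore
$$\operatorname{Var}\sum_ub_uR_u=\sum_{I\ne\emptyset}\mathbb E\Big(\sum_ub_uR_{u,I}\Big)^2\le q\sum_ub_u^2\operatorname{Var}R_u\le Cq\sum_ub_u^2c_{uu}^2.$$
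The two bounds prove the lemma. ∎

### A.3. Proof of Lemma 3

Let $E$ be the span of $U$, $V$ and $\omega$, so that $\dim E\le2K+1$. Extend $U$ to an $\mathcal F_i$-measurable orthonormal basis of $E$. Given $\mathcal F_i$, the new coordinates of the $x_u$, $u\in\Omega_i$, are independent standard normals.

Consider an entry of $D_k$ in this basis. If it involves only columns of $U$, Lemma 2 bounds its second moment by $C/n$. Otherwise its population value is zero and its summands are conditionally independent and centered, which gives the same bound. Thus the restriction of $D_k$ to $E$ has mean squared Frobenius norm at most $C/n$. This proves (a).

For (b), let $\eta_u=P_{E^\perp}x_u$, and condition also on the projections $P_Ex_u$. The remaining blocks consist of a bounded number of vectors $|\Omega_i|^{-1}\sum_u\gamma_u\eta_u$ and, in the matrix cases, one matrix
$$|\Omega_i|^{-1}\sum_u\gamma_u(\eta_u\eta_u^T-P_{E^\perp}).$$
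The coefficients $\gamma_u$ are fixed by the conditioning and satisfy $\mathbb E\gamma_u^2\le C$. Each vector therefore has mean squared norm at most $Cd/n$.

For the matrix, apply Bernstein's inequality to the quadratic forms on a $1/4$-net of the sphere, which has at most $9^d$ points. Its conditional mean squared norm is at most
$$\frac C{n^2}\Big(d\sum_u\gamma_u^2+d^2\max_u\gamma_u^2\Big).$$
Here $\gamma_u=y_u$, or $\gamma_u=y_u\omega^Tx_u$ with $|y_u|\le1$. Both are sub-Gaussian, the second because $|\omega^Tx_u|\le\|P_Ex_u\|$. Hence $\mathbb E\max_u\gamma_u^2\le C\log n$. Our assumption on $n$ gives $d\log n\le Cn$, and (b) follows. ∎

## B. Proof of Theorem 2

We first show that naming the nodes at random makes the unlabeled features nearly independent of the labels. We then bound the information in one feature–label pair and apply standard testing bounds.

A ball of radius two contains at most $q^2$ nodes. We can therefore choose $n$ nodes of $\mathcal G_0$ greedily so that their closed neighborhoods are disjoint. Give them the names in $\Omega$, and assign the other names uniformly at random. Let $\mathbb P_W$ be the resulting law of $(X,y_\Omega)$.

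Let $Q_W$ be the law of a single pair $(x_u,y_u)$. Under $\mathbb Q_W$, the $n$ labeled pairs are i.i.d. with law $Q_W$, and all other features are independent standard Gaussians. In this appendix, all weight matrices have orthonormal columns.

**Lemma 4.** *Under the assumptions of Theorem 2, $\mathrm{TV}(\mathbb P_W,\mathbb Q_W)\le0.1$.*

**Lemma 5.** *We have $\mathrm{KL}(Q_W\|Q_{W'})\le Cq^{-\ell}\|W-W'\|_F^2$ for the following exponents.*

- *For regression, $\ell=1$ always, $\ell=2$ if $W\mathbf 1=W'\mathbf 1$, and $\ell=3$ if in addition $WW^T=W'W'^T$.*
- *For classification, $\ell=2$ always, and $\ell=6$ if $W\mathbf 1=W'\mathbf 1$.*

*Proof of Theorem 2.* Suppose that $L\ge2$ distributions have pairwise KL divergences at most $0.01\log L$. Then every test errs with probability at least $1/3$ under one of them. This follows from Fano's inequality for $L\ge3$ and from Pinsker's inequality for $L=2$.

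If the distributions are the $\mathbb Q_W$ for a family separated by $\varepsilon/2$, then Lemma 4 shows that every estimator has error at least $\varepsilon/4$ with probability at least $0.2$ under some $\mathbb P_W$. The same then holds for some fixed naming of the nodes. We construct two such families, with $\varepsilon\le1/4$.

Fix $W_0$ and a unit vector $f\in\mathbb R^K$, with $f\perp\mathbf 1$ if $K\ge2$. Choose a $1/2$-separated set of $L\ge2$ unit vectors $\omega$ orthogonal to the columns of $W_0$, with $\log L\ge cd$. Define
$$W_\omega=W_0+\big((\sqrt{1-\varepsilon^2}-1)W_0f+\varepsilon\omega\big)f^T.$$
These matrices have orthonormal columns, and their Frobenius distances lie in $[\varepsilon/2,2\varepsilon]$. A nontrivial permutation moves such a matrix by at least $2$, so these distances equal $\operatorname{dist}$. If $K\ge2$, all the vectors $W_\omega\mathbf 1$ coincide. By Lemma 5, the pairwise divergences of the $\mathbb Q_{W_\omega}$ are at most $Cnq^{-\ell}\varepsilon^2$. Taking $\varepsilon^2=c\min(1,q^\ell d/n)$ gives every term of the table that contains $d$.

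For regression with $K\ge3$, let $R$ be the rotation by angle $\varepsilon$ in a plane of $\mathbb R^K$ orthogonal to $\mathbf 1$. The pair $W_0,W_0R$ has distance in $[\varepsilon,2\varepsilon]$ and satisfies the conditions for $\ell=3$. Take $\varepsilon^2=c\min(1,q^3/n)$. The larger of the two lower bounds has order $\min(1,\Psi)$. ∎

### B.1. Proof of Lemma 4

Order the labeled nodes and apply the chain rule for KL divergence, conditionally on $X$. By convexity, the term for node $u$ can only increase if we also reveal the neighborhoods of the earlier labeled nodes. After this, $J=J_u$ is uniform among the $\delta$-subsets of a pool of $M\ge N-qn$ unused nodes. The features of $u$ and of the pool are independent standard Gaussians.

Put $B=\binom M\delta$. A uniform $\delta$-subset of $[N]$ lies in the pool with probability at least $1-\delta qn/N$, so $B\ge\frac12\binom N\delta$.

Let $p_I$ be the conditional density of the label given $x_u$ and the features of a set $I$ of neighbors, with the other neighbors integrated out. Write $p=p_\emptyset$. The term for $u$ is at most $\mathbb E\log(a+b)$, where $y\sim p_J$ and
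$$a=\frac1B\sum_{J'\ne J}\frac{p_{J'}(y)}{p(y)},\qquad b=\frac{p_J(y)}{B\,p(y)}.$$
We use the inequality
$$\log(a+b)\le a-1+\min(b,2\sqrt b). \tag{5}$$
For $b\le1$ it follows from $\log t\le t-1$. For $b>1$ it follows from $\log(a+b)\le a+\log b$ and $1+\log b\le\min(b,2\sqrt b)$.

*False neighborhoods.* Suppose that $I=J\cap J'$ has size $j<\delta$. Integrating out the features in $J\setminus I$ and $J'\setminus I$ gives
$$\mathbb E\frac{p_{J'}(y)}{p(y)}=\mathbb E\int\frac{p_I^2}{p}\le(1-j/\delta)^{-K}.$$
To see the inequality, fix $x_u$. The label is then a randomized function of $W^T\sum_{v\in J}x_v$. This vector has law $\mathcal N(0,\delta I_K)$, and given the features in $I$ it has law $\mathcal N(W^T\sum_{v\in I}x_v,(\delta-j)I_K)$. The mean of $1+\chi^2$ of the second law with respect to the first is $(1-j/\delta)^{-K}$, and data processing applies.

For a uniform $J'$, the overlap $j$ satisfies $\mathbb Ej=\delta^2/M$ and $\Pr(j\ge s)\le2^\delta(\delta/M)^s$. Split at $j=\delta/2$ and use $\delta/M\le1/16$ to obtain
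$$\mathbb Ea-1\le C\frac\delta M+\delta^K2^\delta\Big(\frac\delta M\Big)^{\lfloor\delta/2\rfloor+1}\le C\frac\delta M.$$

*The true neighborhood.* For classification, $p_J\le1$ and there are two labels, so $\mathbb Eb\le2/B\le2/M$.

For regression, put $\eta=2/(\sigma\binom N\delta)$. Since $p_J\le1/\sigma$, we have $b\le\eta/p(y)$. Given $x_u$ alone, $y$ has density $p$, and $\mathbb Ee^{|y|}\le C$. The Cauchy–Schwarz inequality gives $\mathbb E\int_{|y|>R}\sqrt p\le Ce^{-R/2}$. With $R=\log(1/\eta)$,
$$\mathbb E\min(b,2\sqrt b)\le2R\eta+2\sqrt\eta\;\mathbb E\int_{|y|>R}\sqrt p\le C\eta\log(1/\eta).$$

Summing (5) over $u$ bounds the total divergence by $Cn\delta/N$, plus $Cn\eta\log(1/\eta)$ for regression. This is at most $0.02$ when the constants in the assumptions are large enough. Pinsker's inequality completes the proof. ∎

### B.2. Proof of Lemma 5

*Regression.* The label is a fixed randomized function of $\zeta=W^Tz\sim\mathcal N(0,I_K)$, so its marginal law $\nu$ does not depend on $W$. Given $x$, we have $\zeta\sim\mathcal N(\rho W^Tx,(1-\rho^2)I_K)$. Data processing bounds the divergence by $\rho^2\|W-W'\|_F^2$. This proves the case $\ell=1$, and it proves all cases when $\rho>1/(6\sqrt K)$. Assume from now on that $\rho\le1/(6\sqrt K)$.

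The conditional density of $\zeta$ relative to $\mathcal N(0,I_K)$ is Mehler's kernel at $\xi=W^Tx$:
$$\mathcal M(\xi,\zeta)=(1-\rho^2)^{-K/2}\exp\Big(\frac{2\rho\,\xi^T\zeta-\rho^2\|\xi\|^2-\rho^2\|\zeta\|^2}{2(1-\rho^2)}\Big)=\sum_{k\ge0}\frac{\rho^k}{k!}\langle H_k(\xi),H_k(\zeta)\rangle.$$
Let $\Gamma_k(y)=\mathbb E[H_k(\zeta)\mid y]$. Integrating $\mathcal M$ against the law of $\zeta$ given $y$ gives the density of $Q_W$ relative to $\mathcal N(0,I_d)\otimes\nu$:
$$L_W(x,y)=\sum_{k\ge0}\frac{\rho^k}{k!}\langle H_k(x),W^{\otimes k}\Gamma_k(y)\rangle.$$

The law of the label is invariant under permutations of the coordinates of $\zeta$. Hence $\Gamma_1(y)$ is a multiple of $\mathbf 1$, and $\Gamma_2(y)$ is a combination of $I_K$ and $\mathbf 1\mathbf 1^T$. The terms with $k<\ell$ therefore cancel in $L_W-L_{W'}$.

Gaussian hypercontractivity gives $\|\langle H_k,F\rangle\|_{L^4}\le3^{k/2}\sqrt{k!}\,\|F\|_F$ for every tensor $F$. With Jensen's inequality, it also bounds the $L^4$ norm of $\|\Gamma_k\|_F$ by $(3K)^{k/2}\sqrt{k!}$. Moreover, $\|W^{\otimes k}-W'^{\otimes k}\|\le k\|W-W'\|$. Under the product measure we obtain
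$$\|L_W-L_{W'}\|_{L^4}\le\sum_{k\ge\ell}k(3\sqrt K\rho)^k\|W-W'\|\le C\rho^\ell\|W-W'\|.$$
Since $\rho\le1/6$, we have $\mathcal M^{-2}\le\exp((\|\xi\|^2+\|\zeta\|^2)/5)$. Jensen's inequality then gives $\|1/L_{W'}\|_{L^2}\le C$. Therefore
$$\mathrm{KL}\le\chi^2\le\|L_W-L_{W'}\|_{L^4}^2\,\|1/L_{W'}\|_{L^2}\le Cq^{-\ell}\|W-W'\|^2.$$

*Classification.* Given $x$, the label has mean
$$\pi_W(x)=\frac1K\sum_j\psi(w_j^Tx/q),\qquad \psi(t)=\mathbb E\,\phi\big(t+\rho\sqrt{1-\rho^2}\,Z\big).$$
Both $\psi(t)$ and $1-\psi(t)$ are at least $e^{-|t|}/4$. Hence
$$\mathrm{KL}\le\mathbb E\frac{(\pi_W-\pi_{W'})^2}{\pi_{W'}(1-\pi_{W'})}\le C\|\pi_W-\pi_{W'}\|_{L^4}^2.$$
The Lipschitz property of $\psi$ gives $\ell=2$.

The function $\psi-1/2$ is odd and has a bounded third derivative. So $\psi(t)=1/2+\psi'(0)t+\psi_3(t)$, with $|\psi_3'(t)|\le Ct^2$. If $W\mathbf 1=W'\mathbf 1$, the linear terms cancel and $\|\pi_W-\pi_{W'}\|_{L^4}\le Cq^{-3}\|W-W'\|_F$. This gives $\ell=6$. ∎

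## C. Proof of Theorem 3

The estimator chooses weights that explain as many labels as possible, allowing any neighborhood for each node. We show that wrong weights fail on a constant fraction of the true neighborhoods, and that false neighborhoods repair few of these failures.

Write $G^*=G_{W^*}$ and $p_0=\frac12(2\kappa)^{-K}$. For a $\delta$-subset $J$ of $[N]\setminus\{u\}$, put $z_{u,J}=\rho(x_u+\sum_{v\in J}x_v)$.

**Lemma 6.** *There is $c_1>0$ such that, for all $W,W^*\in\mathcal W$ and $z\sim\mathcal N(0,I_d)$,*
$$\Pr\big(G^*(z)>0,\ |G_W(z)-G^*(z)|\ge c_1\operatorname{dist}(W,W^*)\big)\ge p_0.$$

Let $\tau_0=c_2q^{-3/2}/\binom N\delta$ for a small constant $c_2$. Say that $u$ has a *false match* for $W$ if $G^*(z_u)>0$ and $|G^*(z_u)-G_W(z_{u,J})|\le\tau_0$ for some $J\ne J_u$. Let $\mathcal E$ be the event $\|X\|_F\le10\sqrt{Nd}$, which has probability at least $0.99$.

**Lemma 7.** *Fix $b\ge Cq^2d\log N$ nodes with disjoint closed neighborhoods. The probability that $\mathcal E$ holds and some $W\in\mathcal W$ has at least $p_0b/4$ false matches among these nodes is at most $N^{-10}$.*

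*Proof of Theorem 3.* Choose $C_1$ with $\Pr(|Z|>C_1)\le p_0/400$, and put $\tau=C_1\sigma$. The assumption on $\sigma$ ensures that $2\tau\le\tau_0$. Say that $W$ *explains* $u$ if $|y_u-G_W(z_{u,J})|\le\tau$ for some $J$. Let $\hat W\in\mathcal W$ explain as many labeled nodes as possible.

By Markov's inequality, with probability at least $0.98$ at most $p_0n/8$ labeled nodes have $|\sigma e_u|>\tau$. The matrix $W^*$ explains all other labeled nodes.

Join two labeled nodes when their distance is at most two. The resulting graph has maximum degree at most $\delta^2$. By the theorem of Hajnal & Szemerédi (1970), it has a proper coloring with $\delta^2+1$ colors whose class sizes differ by at most one. Each class has size $b\ge Cq^2d\log N$, and its vectors $z_u$ are independent.

Consider the sets
$$\{z:\ G^*(z)>0,\ |G_W(z)-G^*(z)|>2\tau\}.$$
Each is a Boolean combination of at most $C$ half-spaces, so the family has VC dimension at most $Cd$. If $c_1\operatorname{dist}(W,W^*)>2\tau$, the set has probability at least $p_0$ by Lemma 6. By the VC inequality, with probability at least $1-N^{-10}$, every such set contains at least $3p_0b/4$ of the $z_u$ in a given class. We take a union bound over the classes for this event and for that of Lemma 7.

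Now let $c_1\operatorname{dist}(W,W^*)>2\tau$. If $z_u$ lies in the set above, then $W$ can explain $u$ only if $u$ has a false match or $|\sigma e_u|>\tau$. So $W$ leaves at least
$$\big(\tfrac34-\tfrac14-\tfrac18\big)p_0n>\tfrac18p_0n$$
nodes unexplained, and it is not a maximizer. With probability at least $0.9$, therefore, $\operatorname{dist}(\hat W,W^*)\le2\tau/c_1\le C\sigma$. ∎

### C.1. Proof of Lemma 6

For $I\subseteq[K]$, let $\mathbf 1_I$ be its indicator vector, and define
$$\Delta=\max_{I\ne\emptyset}\ \min_{I'\subseteq[K]}\|W^*\mathbf 1_I-W\mathbf 1_{I'}\|.$$
We first show that $\Delta\ge c\operatorname{dist}(W,W^*)$. This is clear if $\Delta\ge1/((K+1)\kappa)$, since distances in $\mathcal W$ are bounded.

Otherwise, let $I_j'$ be a minimizer for $I=\{j\}$, and let $I_0'$ be a minimizer for $I=[K]$. Each of $I_1',\dots,I_K'$ is nonempty, because $\|w_j^*\|\ge1/\kappa>\Delta$. Also
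$$\Big\|W\Big(\sum_{j=1}^K\mathbf 1_{I_j'}-\mathbf 1_{I_0'}\Big)\Big\|\le(K+1)\Delta<1/\kappa.$$
The integer vector in parentheses must therefore vanish. So $I_1',\dots,I_K'$ are $K$ disjoint nonempty subsets of $[K]$, and hence are singletons. This gives $\operatorname{dist}(W,W^*)\le\sqrt K\Delta$.

The density of $W^{*T}z$ is at least $(2\pi)^{-K/2}e^{-\kappa^2\|t\|^2/2}$, so every activation pattern has probability at least $2p_0$. On the pattern $I$ that attains $\Delta$, we have $G^*>0$ and
$$|G^*(z)-G_W(z)|\ge\min_{I'}\big|z^T(W^*\mathbf 1_I-W\mathbf 1_{I'})\big|.$$
Each of these $2^K$ Gaussians has standard deviation at least $\Delta$. Their minimum magnitude is below $2^{-K}p_0\Delta$ with probability at most $p_0$, which proves the lemma. ∎

### C.2. Proof of Lemma 7

On $\mathcal E$, every $z_{u,J}$ has norm at most $10\sqrt{Nd}$. Take a Frobenius net of $\mathcal W$ of radius $\tau_0/(10\sqrt{KNd})$. The logarithm of its size is at most $Cqd\log N$. Replacing $W$ by its nearest net point preserves all false matches, with tolerance $2\tau_0$.

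Fix a net point $W$, and suppose that at least $p_0b/4$ nodes have false matches $J_u'$. For each of them, let $v_u$ be the smallest element of $J_u\setminus J_u'$. These elements are distinct. Draw an arc $u'\to u$ when $v_u\in J_{u'}'$. Out-degrees are at most $\delta$, so the underlying graph has average degree at most $2\delta$. By Turán's bound it has an independent set of size $s=\lceil p_0b/(8q)\rceil$.

Now fix any $s$ nodes and sets $J_u'\ne J_u$ with no such arcs. Condition on all features except the $x_{v_u}$. Every value $G_W(z_{u,J_u'})$ is then fixed, and the $z_u$ are independent Gaussians with covariance $I_d/q$.

When $G^*(z_u)>0$, it equals $z_u^TW^*\mathbf 1_I$ for some nonempty $I$. Each of these linear forms has conditional standard deviation at least $1/(\kappa\sqrt q)$. Hence each of the $s$ matches has conditional probability at most $C\sqrt q\,\tau_0$, independently of the others.

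A union bound over the nodes and their sets gives probability at most
$$\binom bs\Big(C\sqrt q\,\tau_0\binom N\delta\Big)^s\le\Big(Cq^{3/2}\tau_0\binom N\delta\Big)^s\le e^{-s},$$
provided that $c_2$ is small enough. Since $s\ge p_0b/(8q)$ and $b\ge Cq^2d\log N$, a union bound over the net leaves probability at most $N^{-10}$. ∎
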